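# Maximal Divergences from Binary i.i.d. and Binomial Families by Pointwise Domination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matúš determined the maxima and all global maximizers of the information divergence from two families, the laws of binary i.i.d. sequences of length $n$ and the binomial laws with $n$ trials. Both results are derived here from one elementary principle: a probability measure is bounded pointwise by a fixed multiple of an explicit member of the family. The proofs need no reduction to extreme points and no inequalities between joint and marginal entropies.

**Keywords:** Information divergence, Exponential family, Binary sequences, Binomial family, Pointwise domination.

## 1 Introduction

Let $P$ be a probability measure (pm) on a finite set and $\mathcal E$ a family of positive pm's on the same set. Write

$$D(P\|Q)=\sum_{x:\,P(x)>0}P(x)\ln\frac{P(x)}{Q(x)},\qquad D(P\|\mathcal E)=\inf_{Q\in\mathcal E}D(P\|Q).$$

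The problem of maximizing $D(\cdot\|\mathcal E)$ for an exponential family goes back to Ay [1]. Matúš [5] solved it for binary i.i.d. sequences and for their sums, by reducing to pm's with at most two atoms and estimating the resulting functions of one variable. Juríček [4] extended the result on sums to multinomial families, deducing it from the theorem of Ay and Knauf [2] on maximal multi-information; a concise account is in [6, Section 3.1]. For the result on sequences, we know of no proof other than the original one.

This note reproves both results of [5], including the lists of maximizers. The tool is the observation that, for a positive pm $Q$ and a constant $c>0$,

$$cP\leqslant Q\ \text{ pointwise}\quad\Longrightarrow\quad D(P\|Q)\leqslant\ln\tfrac1c, \tag{1}$$

where equality holds only if $cP=Q$ on the support of $P$. Indeed, $D(P\|Q)$ is then an average of numbers not exceeding $\ln\frac1c$. This is the familiar comparison with the Rényi divergence of order $\infty$ [3]. Testing against a few members of a model is also a standard device [6]. The contribution here is the choice of members for which (1) gives the exact maxima and maximizers.

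## 2 Main results

For $x\in\{0,1\}^n$ let $|x|$ be the number of ones in $x$. Put

$$Q_p(x)=p^{|x|}(1-p)^{n-|x|},\qquad \rho(P)=\inf_{0<p<1}D(P\|Q_p),$$

and $h(p)=-p\ln p-(1-p)\ln(1-p)$, with $0\ln0=0$.

**Proposition 1** (Matúš [5]). *Let $n\geqslant1$ and $m=\lfloor n/2\rfloor$. The largest value of $\rho$ on the pm's on $\{0,1\}^n$ is $n\,h(m/n)$. For $n\geqslant2$, the maximizers are exactly the point masses at the sequences with $m$ ones or $m$ zeros.*

*Proof.* For $n=1$ the function $\rho$ vanishes, so let $n\geqslant2$. The function $p^k(1-p)^{n-k}$ peaks on $[0,1]$ at $p=k/n$. Hence the point mass at $x$ has $\rho=n\,h(|x|/n)$, which is largest exactly when $|x|$ is $m$ or $n-m$. Now fix

$$p=\tfrac mn,\qquad c=p^m(1-p)^{n-m},$$

so that $\ln\frac1c=n\,h(m/n)$. It remains to show that $\rho(P)<\ln\frac1c$ when $P$ is not a point mass.

The constant $c$ satisfies

$$\tfrac34\,c<2^{-n}\qquad\text{and}\qquad\tfrac14\,c\leqslant p^n. \tag{2}$$

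For even $n$ this is clear, as $c=2^{-n}=p^n$. For $n=2m+1\geqslant3$,

$$2^nc=\big(1-\tfrac1{n^2}\big)^m\big(1+\tfrac1n\big)<\tfrac43,\qquad \frac c{p^n}=\big(1+\tfrac1m\big)^{m+1}\leqslant4,$$

the last expression being the classical sequence that decreases from $4$ to $e$.

If $P\leqslant\frac34$ everywhere, then $cP<Q_{1/2}$ everywhere by (2).

Otherwise $\frac34<P(z)<1$ for some $z$. Exchanging zeros and ones preserves $\rho$, so assume $|z|\leqslant m$. Since $p\leqslant\frac12$, the value $Q_p(x)$ is nonincreasing in $|x|$. Together with (2), this gives

$$cP(z)<c\leqslant Q_p(z),\qquad cP(x)<\tfrac14\,c\leqslant p^n\leqslant Q_p(x)\quad\text{for }x\ne z.$$

In both cases (1) yields $\rho(P)<\ln\frac1c$. $\square$

On the set $\{0,1,\dots,n\}$ put

$$R_p(k)=\tbinom nk\,p^k(1-p)^{n-k},\qquad \tau(P)=\inf_{0<p<1}D(P\|R_p).$$

**Proposition 2** (Matúš [5]). *Let $n\geqslant1$. The largest value of $\tau$ on the pm's on $\{0,1,\dots,n\}$ is $(n-1)\ln2$. For $n\geqslant2$, the maximizers are exactly the pm with $P(0)=P(n)=\frac12$ and, if $n=2$, also the point mass at $1$.*

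*Proof.* Again the case $n=1$ is trivial. Let $n\geqslant2$ and $c=2^{1-n}$.

Suppose first that $P(0)\leqslant\frac12$ and $P(n)\leqslant\frac12$. Since $\binom nk\geqslant n\geqslant2$ for $0<k<n$, the bound $P(k)\leqslant\frac12\binom nk$ holds for all $k$. In other words, $cP\leqslant R_{1/2}$. By (1), $\tau(P)\leqslant(n-1)\ln2$, and equality requires $P(k)=\frac12\binom nk$ on the support of $P$. If the support contains some $k$ with $0<k<n$, this forces $n=2$ and $P(1)=1$. If not, $P(0)=P(n)=\frac12$. Both pm's attain the bound, because for either of them and every $0<p<1$,

$$D(P\|R_p)=-\ln2-\tfrac n2\ln\big(p(1-p)\big)\geqslant(n-1)\ln2.$$

The reflection $k\mapsto n-k$ preserves $\tau$, so only the case $P(0)>\frac12$ is left. If $P(0)=1$ then $\tau(P)=0$. Otherwise define $0<p<\frac12$ by $p^n=c\,(1-P(0))$. Strict convexity of the $n$-th power gives $p^n+(1-p)^n>c$, whence

$$cP(0)=c-p^n<R_p(0),\qquad cP(k)\leqslant p^n\leqslant R_p(k)\quad\text{for }k\geqslant1.$$

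As $0$ is in the support of $P$, (1) yields $\tau(P)<(n-1)\ln2$. $\square$

## 3 Example

Let $n=3$. In Proposition 1 the constant is $c=\frac4{27}$, and the proof uses three upper envelopes.

| number of ones | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $Q_{1/3}/c$ | $2$ | $1$ | $1/2$ | $1/4$ |
| $Q_{1/2}/c$ | $27/32$ | $27/32$ | $27/32$ | $27/32$ |
| $Q_{2/3}/c$ | $1/4$ | $1/2$ | $1$ | $2$ |

A pm with no atom heavier than $\frac34$ lies below the middle row. Any other pm has mass less than $\frac14$ outside its heaviest atom, so it is bounded by the first or the last row. Therefore $\rho\leqslant\ln\frac{27}4$.

In Proposition 2 the constant is $c=\frac14$. The envelope $R_{1/2}/c=(\frac12,\frac32,\frac32,\frac12)$ covers every pm with mass at most $\frac12$ at each endpoint. If instead $P(0)=\frac{15}{16}$, say, the proof selects $p=\frac14$ and the envelope $R_{1/4}/c=(\frac{27}{16},\frac{27}{16},\frac9{16},\frac1{16})$.

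## 4 Discussion

The proofs in [5] start from entropy formulas for $\rho$ and $\tau$ and use strict convexity on the polytopes of pm's with a given mean. What remains is a function of the positions of two atoms and of their weights. For $\rho$ and odd $n$, several reductions lead to one pair of positions, which is settled by examining first and second derivatives. Above, these steps are replaced by the two numerical inequalities (2), and the infimum over $p$ is evaluated only at point masses.

For $\tau$, the route of [4], as presented in [6], is already short once the theorem of [2] is granted, and it covers larger alphabets as well. It lifts $P$ to an exchangeable pm on sequences and identifies $\tau(P)$ with the multi-information of the lift. It then relies on the chain-rule bound of [2] and the description of its equality cases. The present proof is confined to the binomial family but needs none of these ingredients. The maximizers, including the exceptional one for $n=2$, are read off from the equation $P(k)=\frac12\binom nk$.

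Pointwise domination also controls the Rényi divergences [3]

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_{x:\,P(x)>0}P(x)\Big(\frac{P(x)}{Q(x)}\Big)^{\alpha-1},\qquad1<\alpha<\infty.$$

Implication (1) and its equality condition hold for $D_\alpha$ by the same termwise comparison. Moreover, $D_\alpha\geqslant D$ by Jensen's inequality, with equality when $P$ is a point mass. Hence both propositions remain true, with the same maxima and maximizers, when $D$ is replaced by $D_\alpha$ for any $1<\alpha<\infty$.
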